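# Closed-Loop Competition for Liquidity with Almost Common Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a discrete-time version of the liquidity game of Micheli, Muhle-Karbe and Neuman, in which each agent observes the trading signal with an independent Gaussian error and observes past aggregate order flow exactly. For all parameter values, there is a unique equilibrium among symmetric, time-invariant linear strategies that respond to the current private signal. As trading becomes continuous with errors of any fixed positive size, this equilibrium converges to the *central-planner* solution. The known closed-loop equilibrium is recovered if the errors are negligible relative to the one-period change of the signal. In between, we identify a one-parameter family of limits.

**Mathematics Subject Classification:** 91A25, 91A27, 91G10, 93E20

**JEL Classification:** C73, D82, G11, G14

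**Keywords:** price impact, closed-loop Nash equilibrium, signal jamming, tacit collusion

## 1 Introduction

Investors who act on the same forecast draw on the same liquidity. Each ignores the price impact that she imposes on the others, so together they trade too fast. Micheli, Muhle-Karbe and Neuman (2023), henceforth MMN, ask how much of this inefficiency disappears when traders react to each other. They embed the model of Gârleanu and Pedersen (2016) in an $N$-player game and construct a closed-loop equilibrium for small price impact. It lies close to the open-loop equilibrium and far from the central planner's solution.

MMN motivate their game by investors who use *variants* of one signal, but the agents in the model use exactly the same one. Does this matter when the variants are almost identical?

We show that it does. Let the agents trade every $h$ units of time, and let each observe the signal with an independent Gaussian error of standard deviation $\eta$. Execution prices reveal past aggregate order flow. For all parameters, there is exactly one equilibrium among symmetric, time-invariant linear strategies that respond to the current private signal, however much memory they use (Theorem 3.1).

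Now let $h\to0$ with $\eta$ bounded. Each agent can then learn the signal perfectly on her own, so the private information disappears. Nevertheless, the limit of the equilibrium depends on $\chi=\lim\eta^2/(\sigma^2h)$, where $\sigma$ is the volatility of the signal (Theorem 3.2). For $\chi=0$ it is the equilibrium of MMN, in the range of parameters where they construct it. For $\chi=\infty$, and hence **for every fixed $\eta>0$, it is the central planner's solution**.

No threats are involved. An unexpected purchase is read as good news, so the other agents buy as well. When $\chi=\infty$ they match it share for share, and each agent bears the full social cost of her trading.

Closed-loop trading games with publicly observed states go back to Carlin, Lobo and Viswanathan (2007). Fiechtner and Blanchet (2026) recently proved global existence in a finite-horizon game with transient impact and heterogeneous priors, in which beliefs are not updated from order flow. Lillo and Macrì (2024) and Koulouris and Campajola (2026) find that reinforcement learners trade more cooperatively than Nash benchmarks predict. The latter also observe responses to deviations that they interpret as punishments. In our model, a response that deters aggressive trading results from Bayesian learning alone.

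The mechanism is signal jamming, as in Riordan (1985) and Fudenberg and Tirole (1986). That signalling distortions can survive when private information is small goes back at least to Mailath (1989). Sweeting, Tao and Yao (2024) find numerically that they can be large in dynamic oligopoly. In the Cournot model of Bonatti, Cisternas and Toikka (2017), with fixed private costs, play eventually approaches the static complete-information outcome. Kalai and Stanford (1985) study how postulated imitation rules support collusion.

The closest results are static and concern demand schedules, which condition on the current price. Vives (2011) shows that such markets can approach the collusive outcome as values become common. Bergemann, Heumann and Morris (2021) obtain any degree of market power from suitable information structures close to complete information. Our agents have identical values, submit market orders and carry inventories. To our knowledge, the convergence of the unique linear equilibrium of such a game to the planner's solution is new, as is the threshold $\eta\sim\sigma\sqrt h$. We make no claim about nonlinear or asymmetric equilibria, or about order flow that is observed with noise.

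Section 2 describes the game and Section 3 states the results. Section 4 compares the limits with the benchmarks of MMN, and Section 5 explains the mechanism. The proofs are in Section 6 and Appendix A.

## 2 Model

### 2.1 Financial Market

Fix $N\ge2$ and positive constants $\lambda,\gamma,\rho,\beta,\sigma,\sigma_P,h,\eta$. Set
$$\delta=e^{-\rho h},\qquad f=e^{-\beta h},\qquad v=\frac{\sigma^2(1-f^2)}{2\beta},\qquad \nu=\frac{N-1}{N+1}.$$
The expected return $\mu_k$ at date $k=0,1,\dots$ is the value at time $kh$ of an Ornstein–Uhlenbeck process $d\mu=-\beta\mu\,dt+\sigma\,dW$. The returns of the unaffected price $P$ are
$$Y_k=\frac{P_{k+1}-P_k}{h}=\mu_k+\frac{\sigma_P}{\sqrt h}\,\xi^0_k .$$
Agent $n=1,\dots,N$ privately observes $s^n_k=\mu_k+\eta\,\xi^n_k$. The $\xi^n_k$ are standard normal, and they, $W$ and $\mu_0$ are all independent. Bars denote averages over the agents.

We take $\mu_0\sim\mathcal N(m,p)$, where $p$ is the steady-state variance of the Kalman filter. It is the unique positive solution of
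$$p=\frac{f^2p}{1+p\iota}+v,\qquad \iota=\frac N{\eta^2}+\frac h{\sigma_P^2}.\tag{2.1}$$
Let $\mathcal F_k$ be generated by all signals and returns up to date $k$. The pooled forecast $m_k=\mathbb E[\mu_k|\mathcal F_{k-1}]$ has error variance $p$, starts at $m_0=m$, and satisfies
$$m_{k+1}=\theta\Big(m_k+\frac{g}{1-g}\,\bar s_k+\frac{ph}{\sigma_P^2}Y_k\Big),\qquad \theta=\frac f{1+p\iota},\qquad g=\frac{Np}{Np+\eta^2}.\tag{2.2}$$
The gain for a single signal is $c=p/(p+\eta^2)$. Note that $1/c+N-1=N/g$.

### 2.2 Agents

At date $k$, agent $n$ chooses a trading rate $u^n_k$. Her position becomes $\varphi^n_k=\varphi^n_{k-1}+hu^n_k$, and the execution price is $P_k+\lambda N\bar u_k$. She maximizes the discrete-time version of the goal functional of MMN,
$$J^n=\mathbb E\sum_{k\ge0}\delta^kh\Big(\mu_k\varphi^n_k-\frac\gamma2(\varphi^n_k)^2-\lambda Nu^n_k\bar u_k\Big).\tag{2.3}$$
The *initial data* $(\varphi^1_{-1},\dots,\varphi^N_{-1},m)$ are common knowledge. When choosing $u^n_k$, she knows her own signals up to date $k$. From past prices she also knows $\bar u_j$ and $Y_j$ for $j<k$. We write $\mathcal A$ for the processes with $\mathbb E\sum_k\delta^kX_k^2<\infty$.

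### 2.3 Nash Equilibrium

**Definition 2.1 (Linear Profile).** A *linear profile* is a family of rules
$$u^n_k=d^n_k+\sum_{j=0}^k\alpha_js^n_{k-j}+\sum_{j=1}^k\big(\kappa_j\bar u_{k-j}+\kappa_j'Y_{k-j}\big),\qquad\alpha_0\ne0 .$$
The kernels $\alpha_j,\kappa_j,\kappa'_j$ depend neither on the agent nor on the initial data. The deterministic intercepts $d^n_k$ may depend on both. The profile is *admissible* if, for all initial data, all rates belong to $\mathcal A$ and remain in $\mathcal A$ when one agent switches to any rule whose own rate is in $\mathcal A$.

Linear feedback on one's own position and on the average position is included, by substitution.

Because $\alpha_0\neq0$, an agent can recover the sum of the others' past signals from the order flow, whatever she does herself. Her information is therefore always
$$\mathcal I^n_k=\sigma\big(s^n_j,\ j\le k;\ \ \bar s_j,Y_j,\ j<k\big),$$
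and her deviations are exactly the rates adapted to this filtration.

**Definition 2.2 (Linear Equilibrium).** An admissible linear profile is a *linear equilibrium* if, for all initial data, no agent can increase (2.3) by switching to an adapted rate in $\mathcal A$ while the others keep their rules.

Deviations need not be linear. Every history of order flow is consistent with the profile, so no off-path beliefs have to be specified.

## 3 Main Results

**Theorem 3.1 (Linear Equilibrium).** *For all parameter values there is exactly one linear equilibrium. It is*
$$u^n_k=Am_k+\alpha(s^n_k-m_k)-M\bar\varphi_{k-1}-K(\varphi^n_{k-1}-\bar\varphi_{k-1}),\tag{3.1}$$
*where the agents compute $m_k$ from (2.2), with $\bar s_k$ replaced by the value inferred from the order flow,*
$$\hat s_k=m_k+(\bar u_k-Am_k+M\bar\varphi_{k-1})/\alpha .\tag{3.2}$$
*The constants satisfy $0<M<K<1/h$ and $0<\alpha<gA$. They are given by (6.2) and (6.4), with $a=1-hM$ and $b=1-hK$.*

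To describe the limits, take $\Theta\in[0,N-1]$ and define, for $M,K,s>0$,
$$R_0(s)=\Theta\,\frac{\rho+M+s}{\rho+K+s},\qquad \psi(s)=\gamma-N\lambda s(s+\rho)\frac{2+R_0(s)}{1+R_0(s)} .$$
Consider the system
$$\psi(M)=0,\qquad N\lambda K(K+\rho)=\gamma\big(1+R_0(K)\big),\qquad A=\frac{M-\beta}{\psi(\beta)},\tag{3.3}$$
where $A=-1/\psi'(M)$ if $\beta=M$.

**Theorem 3.2 (Frequent Trading).** *Let $h\to0$, with $\eta=\eta(h)$ bounded and $\eta^2/(\sigma^2h)\to\chi\in[0,\infty]$. Let $\theta_*\in[0,1]$ solve $\chi(1-\theta_*)^2=N\theta_*$, with $\theta_*=1$ if $\chi=\infty$, and set*
$$\Theta=\frac{(N-1)(1-\theta_*)}{1+\nu\theta_*}.$$

**(i)** *The system (3.3) has a unique solution $(M_*,K_*,A_*)$ with $M_*,K_*>0$. The equilibrium coefficients $(M,K,A)$ converge to it.*

**(ii)** *Suppose all agents start from the same position $x$. Let $\mu^*$ be the Ornstein–Uhlenbeck process driven by $W$ and started at $m$, and let*
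$$\dot\varphi^*_t=A_*\mu^*_t-M_*\varphi^*_t,\qquad\varphi^*_0=x .$$
*Then $\sup_{t\ge0}\mathbb E|u^n_{\lfloor t/h\rfloor}-\dot\varphi^*_t|^2\to0$, and*
$$J^n\to J_*=\mathbb E\int_0^\infty e^{-\rho t}\Big(\mu^*_t\varphi^*_t-\frac\gamma2(\varphi^*_t)^2-\lambda N(\dot\varphi^*_t)^2\Big)dt .$$

**(iii)** *If $\chi=\infty$, in particular if $\eta$ is constant, then $\dot\varphi^*$ is the central planner's optimal trading rate.*

**(iv)** *If $\chi=0$, and $\lambda$ is small enough for the construction of MMN to apply, then $(M_*,K_*,A_*)$ are the coefficients of their closed-loop equilibrium.*

**(v)** *The speed $M_*$ is strictly decreasing in $\chi$. For $\chi<\infty$, the value $J_*$ is strictly below the planner's.*

**Remark 3.3.** For fixed $N$, errors that vanish as slowly as $\eta=h^{1/2-\epsilon}$, $0<\epsilon<1/2$, already produce the planner's solution. By (iii) and (iv), the limits $h\to0$ and $\eta\to0$ do not commute.

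## 4 Comparison to Other Forms of Interaction

### 4.1 Benchmarks

We use two results from MMN. First, by their Section 4.1, the planner trades at the rate $A^{\rm CP}\mu^*_t-M^{\rm CP}\varphi_t$, where $M^{\rm CP}>0$ and
$$2N\lambda M^{\rm CP}(M^{\rm CP}+\rho)=\gamma,\qquad A^{\rm CP}=\frac1{2N\lambda(M^{\rm CP}+\rho+\beta)}.\tag{4.1}$$
The open-loop equilibrium is obtained by replacing $2N$ with $N+1$.

Second, for small $\lambda$, their closed-loop equilibrium (Theorem 3.1 and Sections 5–6 there) is a feedback
$$\dot\varphi^n=A\mu-M\bar\varphi-K(\varphi^n-\bar\varphi)\tag{4.2}$$
with $M,K>0$. In their notation, $A=\bar a$, $M=\bar c-(N-1)\bar b$ and $K=\bar c+\bar b$. This feedback is the pointwise maximizer in each agent's HJB equation, which is solved by a quadratic function $V$.

### 4.2 Size of the Effect

MMN use the daily mean-reversion speed $\beta=0.07$. Suppose $\eta$ is 10% of the stationary standard deviation of the signal. Then $\eta^2/(\sigma^2h)$ is about $28$ if agents trade every minute of a 6.5-hour day, and about $1670$ if they trade every second. Evaluating (3.3) at these values of $\chi$, with $\rho$ neglected, gives the following normalized speeds $M_*\sqrt{N\lambda/\gamma}$.

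| | Open loop | MMN ($\chi=0$) | $\chi=28$ | $\chi=1670$ | Planner |
|---|---|---|---|---|---|
| $N=2$ | 0.82 | 0.80 | 0.73 | 0.71 | 0.71 |
| $N=10$ | 0.95 | 0.92 | 0.86 | 0.75 | 0.71 |

The effect on performance can be large. Let $x=m=0$ and $\beta\to\infty$ in the limiting model. The value formula in Theorem 3.1 of MMN gives $J_*\sim\frac{\sigma^2}{2\rho\beta}(A_*/\beta-\lambda NA_*^2)$, and (3.3) gives $A_*\sim\frac{1+\Theta}{N\lambda\beta(2+\Theta)}$. Hence
$$\frac{J_*}{J^{\rm CP}}\to\frac{4(1+\Theta)}{(2+\Theta)^2}.$$
For fast signals, passing from $\chi=0$ to $\chi=\infty$ thus multiplies each agent's performance by $(N+1)^2/(4N)$.

## 5 Heuristics for the Limit

This section is not used in the proofs. When $h$ is small and $\eta$ is not, a single observation carries little information, so the loading $\alpha$ in (3.1) is small. The other agents therefore attribute any unexpected order to a very large signal. They divide by $\alpha$ in (3.2) and then multiply by the small gain in (2.2), which leaves a response of order one.

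Suppose an agent buys one extra share. By (6.8) below, each of the others then buys about $2\theta/(N+1)$ shares in the next round, while she sells back $\nu\theta$. For each share that she retains, the average position rises by
$$\frac{1+\nu\theta}{N(1-\nu\theta)},$$
which tends to $1/(1+\Theta)$. If the filter forgets at once ($\theta=0$), this ratio is $1/N$, as in MMN. If its memory is long ($\theta=1$), the ratio is one. Each agent then effectively chooses everybody's position, and so solves the planner's problem.

## 6 Proofs

### 6.1 Proof of Theorem 3.1

For $a,b,r\in(0,1)$, put $\tau=\nu\theta a/b$ and
$$\ell(r)=\frac{N\lambda(1-r)(1-\delta r)}{\gamma h^2r},\qquad R(r)=\frac{(N-1)(1-\delta\theta r)(1-\delta ar)}{(1+\delta\tau r)(1-\delta br)}.\tag{6.1}$$
The function $\ell$ is a decreasing bijection from $(0,1)$ onto $(0,\infty)$. The two speeds will be determined by
$$\ell(a)=\frac{1+R(a)}{2+R(a)},\qquad \ell(b)=1+R(b).\tag{6.2}$$
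Let $T$ map $(\log\ell(a),\log\ell(b))$ to the logarithms of the right-hand sides of (6.2), and set
$$\Psi(r)=1-\ell(r)\frac{2+R(r)}{1+R(r)}.\tag{6.3}$$
The following lemma is proved in Appendix A.

**Lemma 6.1.** *The map $T$ sends $\mathcal Q=[-\log2,0]\times[0,\log N]$ into itself and is $\frac9{10}$-Lipschitz there for the $\ell^1$-norm. The system (6.2) has exactly one solution in $(0,1)^2$. It satisfies $1<a/b<2N$, and $\Psi'>0$ on $(0,1)$.*

Write $\Psi[f,a]$ for the divided difference, which is $\Psi'(a)$ if $f=a$. The remaining coefficients will be
$$A=\frac1{\gamma hf\,\Psi[f,a]},\qquad\alpha=\frac{gA}{1+\nu(1-g)a/b}.\tag{6.4}$$

For sequences indexed by $k\ge-1$, let $\nabla x_k=(x_k-x_{k-1})/h$ and $(x,y)=\sum_{k\ge0}\delta^kx_ky_k$. Denote the corresponding Hilbert space by $\ell^2_\delta$. Then
$$J^n/h=\mathbb E\Big[(\mu,\varphi^n)-\frac\gamma2(\varphi^n,\varphi^n)-N\lambda(\nabla\varphi^n,\nabla\bar\varphi)\Big].\tag{6.5}$$
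Convolution with $(r^k)_{k\ge0}$ is bounded on $\ell^2_\delta$ if $|r|<\delta^{-1/2}$. In particular, a rate belongs to $\mathcal A$ if and only if the corresponding position does.

We first show that additional memory is never used.

**Lemma 6.2.** *Every linear equilibrium has the form (3.1)–(3.2), for some constants with $\alpha\ne0$ and $|a|,|b|<\delta^{-1/2}$, where $a=1-hM$ and $b=1-hK$.*

*Proof.* If an agent changes her position by $w$, with $w_{-1}=0$, then $\bar\varphi$ changes by $\Pi w$. Here $\Pi$ is the convolution with generating function $1/(N-(N-1)\sum_{j\ge1}\kappa_jy^j)$. By admissibility and the closed graph theorem, $\Pi$ is bounded on $\ell^2_\delta$. For deterministic $w$, the second-order condition in (6.5) is
$$\frac\gamma2(w,w)+N\lambda(\nabla w,\Pi\nabla w)\ge0.\tag{6.6}$$

Fix $k$. For $j\ge-1$, let $x_j=\mathbb E[\bar\varphi_{k+j}|\mathcal F_{k-1}]$ and $z^n_j=\mathbb E[\varphi^n_{k+j}-\bar\varphi_{k+j}|\mathcal F_{k-1}]$. Both $\varphi^n$ and $\bar\varphi$ are affine in the sequences $s^n,\bar s,Y$. Hence these forecasts are measurable with respect to $\sigma(s^n_i,\bar s_i,Y_i:i<k)\subset\mathcal I^n_k$.

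Consider deviations that start at date $k$ on an event in this $\sigma$-field. The first-order condition is
$$\gamma(x+z^n,w)+N\lambda(\nabla x,\nabla w)+N\lambda(\nabla x+\nabla z^n,\Pi\nabla w)=m_k\sum_{j\ge0}(\delta f)^jw_j .$$
By separability, it holds almost surely for all $w\in\ell^2_\delta$ with $w_{-1}=0$. Since $\sum_nz^n=0$, averaging over $n$ splits it into
$$\gamma(x,w)+N\lambda(\nabla x,(1+\Pi)\nabla w)=m_k\sum_{j\ge0}(\delta f)^jw_j,\qquad \gamma(z^n,w)+N\lambda(\nabla z^n,\Pi\nabla w)=0.$$
Each equation has at most one solution with a given value at $j=-1$. Indeed, take $w$ to be the difference of two solutions. Then (6.6) gives $\frac\gamma2(w,w)\le0$.

The equations are linear and involve $k$ only through $m_k$. Taking $k=0$ shows that they are solvable for all data. Hence there are constants $a,b,A$ such that $x_0=ax_{-1}+hAm_k$ and $z^n_0=bz^n_{-1}$. Moreover,
$$u^n_k-\mathbb E[u^n_k|\mathcal F_{k-1}]=\alpha_0(s^n_k-m_k).$$
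So (3.1) holds along the equilibrium path with $\alpha=\alpha_0$, and $\hat s_k=\bar s_k$ there.

Agent $n$'s observations form an invertible affine image of $(s^n_{\le k},\bar s_{<k},Y_{<k})$, which is a nondegenerate Gaussian vector. Two affine rules that agree on it almost surely are identical. Finally, for $m=0$ the means of $\bar\varphi_k$ and $\varphi^n_k-\bar\varphi_k$ are geometric with ratios $a$ and $b$. Admissibility thus gives $|a|,|b|<\delta^{-1/2}$. ∎

Conversely, every rule (3.1)–(3.2) with $\alpha\neq0$ is a linear profile, because its recursions have constant coefficients. Fix such a rule with $|a|,|b|<\delta^{-1/2}$, and consider agent 1.

**Deviations.** Let $m_k$ be the true pooled forecast. Let $m_k+\Delta m_k$ be the forecast that the others compute when agent 1 deviates. Her own forecast is $\hat\mu_k=\mathbb E[\mu_k|\mathcal I^1_k]=m_k+c(s^1_k-m_k)$. Every adapted rate can be written uniquely as
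$$u^1_k=A(m_k+\Delta m_k)+\frac\alpha c(\hat\mu_k-m_k-\Delta m_k)-M\bar\varphi_{k-1}-K(\varphi^1_{k-1}-\bar\varphi_{k-1})+\frac{\varepsilon_k}h$$
with adapted $\varepsilon$. The choice $\varepsilon=0$ gives (3.1). Put
$$B_1=\frac\alpha g-A,\qquad B_2=\frac\alpha c-\frac\alpha g=\frac{\alpha(N-1)(1-g)}g .$$
Let $\Delta x$ and $\Delta z$ be the changes that $\varepsilon$ causes in $\bar\varphi$ and in $\varphi^1-\bar\varphi$. From (3.2), $\Delta\hat s_k=(1-1/g)\Delta m_k+\varepsilon_k/(Nh\alpha)$. Together with (2.2) and (3.1), this gives, path by path,
$$\begin{aligned}\Delta m_{k+1}&=\frac{\theta g}{(1-g)Nh\alpha}\,\varepsilon_k,\\ \Delta x_k&=a\Delta x_{k-1}-hB_1\Delta m_k+\tfrac1N\varepsilon_k,\\ \Delta z_k&=b\Delta z_{k-1}-hB_2\Delta m_k+\tfrac{N-1}N\varepsilon_k .\end{aligned}\tag{6.7}$$
Let $\mathbf x^\circ=(x^\circ,z^\circ)$ be the response to $\varepsilon=(1,0,0,\dots)$, extended by zero to negative dates. Its components have the generating functions
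$$F(y)=\frac{1+\tilde\tau y}{N(1-ay)},\qquad G(y)=\frac{(N-1)(1-\theta y)}{N(1-by)},\qquad\tilde\tau=\frac{\theta(gA/\alpha-1)}{1-g}.\tag{6.8}$$
Write $\mathbf x^{(k)}$ for $\mathbf x^\circ$ delayed by $k$ dates. The total change is then $\sum_k\varepsilon_k\mathbf x^{(k)}$.

**Forecasts.** Suppose nobody deviates, and let $e_k=\hat\mu_k-m_k$. Given $\mathcal I^1_k$, the expected paths of $\bar\varphi_{k+j}$ and $\varphi^1_{k+j}-\bar\varphi_{k+j}$ solve
$$x_j=ax_{j-1}+hAf^j\hat\mu+hB_1e\,1_{\{j=0\}},\qquad z_j=bz_{j-1}+hB_2e\,1_{\{j=0\}},\tag{6.9}$$
with data $(x_{-1},z_{-1},\hat\mu,e)=S_k:=(\bar\varphi_{k-1},\varphi^1_{k-1}-\bar\varphi_{k-1},\hat\mu_k,e_k)$.

For pairs $\mathbf x=(x,z)$ and $\mathbf x'=(x',z')$, define the symmetric bilinear form
$$\langle\mathbf x,\mathbf x'\rangle=\gamma(x+z,x'+z')+N\lambda\big[2(\nabla x,\nabla x')+(\nabla x,\nabla z')+(\nabla z,\nabla x')\big].$$
For the solution $\mathbf x$ of (6.9), set
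$$\Lambda(x_{-1},z_{-1},\hat\mu,e)=\hat\mu\,(F+G)(\delta f)-\langle\mathbf x,\mathbf x^\circ\rangle .$$
This is a linear function of the data. For $\varepsilon\in\mathcal A$, expanding (6.5) and conditioning on $\mathcal I^1_k$ gives
$$\frac{J^1(\varepsilon)-J^1(0)}h=\sum_k\delta^k\mathbb E[\varepsilon_k\Lambda(S_k)]-\frac12\mathbb E\Big\langle\sum_k\varepsilon_k\mathbf x^{(k)},\sum_k\varepsilon_k\mathbf x^{(k)}\Big\rangle.\tag{6.10}$$

**Lemma 6.3.** *We have $\Lambda\equiv0$ if and only if $a,b\in(0,1)$ solve (6.2) and $A,\alpha$ are given by (6.4). In that case, $\tilde\tau=\tau$.*

*Proof.* For $|r|<\delta^{-1/2}$, let $\mathbf r$ be the sequence $(r^{j+1})_{j\ge-1}$. Summing the geometric series yields
$$\begin{aligned}H(r)&:=\langle(\mathbf r,0),\mathbf x^\circ\rangle=\gamma r(F+G)(\delta r)-\tfrac{N\lambda}{h^2}(1-r)(1-\delta r)(2F+G)(\delta r),\\ \tilde H(r)&:=\langle(0,\mathbf r),\mathbf x^\circ\rangle=\gamma r(F+G)(\delta r)-\tfrac{N\lambda}{h^2}(1-r)(1-\delta r)F(\delta r).\end{aligned}$$
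We evaluate $\Lambda$ on a basis.

The data $(1,0,0,0)$ and $(0,1,0,0)$ give the conditions $H(a)=0$ and $\tilde H(b)=0$. Since $H(0)=-(N+1)\lambda/h^2$ and $\tilde H(0)=-\lambda/h^2$, they force $a,b\ne0$.

For the data $(-hB_1/a,-hB_2/b,0,1)$, the path (6.9) vanishes from date $0$ on. The resulting condition is $(N+1)B_1/a+B_2/b=0$. This is equivalent to $\tilde\tau=\nu\theta a/b$, and in turn to $gA=\alpha(1+\nu(1-g)a/b)$. It also gives $(G/F)(\delta r)=R(r)$, with $R$ defined by the formula in (6.1).

Next we locate $a$ and $b$. Both
$$F(\delta b)=\frac{1+\delta\nu\theta a}{N(1-\delta ab)}\quad\text{and}\quad G(\delta b)=\frac{(N-1)(1-\delta\theta b)}{N(1-\delta b^2)}$$
are positive. So $\tilde H(b)=0$ reads $\ell(b)=1+R(b)>0$. As $\delta b<1$, this forces $b\in(0,1)$. Then $\tilde\tau a>0$, so $F(\delta a)$ and $G(\delta a)$ are positive as well. Hence $H(a)=0$ is the first equation in (6.2), and it forces $a\in(0,1)$.

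Finally, the data $(0,0,1,0)$ give $x_j=hA(f^{j+1}-a^{j+1})/(f-a)$, with the obvious limit if $f=a$. The condition is $hA\,H[f,a]=(F+G)(\delta f)$. Since $H(r)=\gamma r(F+G)(\delta r)\Psi(r)$ and $\Psi(a)=0$, this is the formula for $A$ in (6.4). The same computations prove the converse. ∎

*Proof of Theorem 3.1.* **Uniqueness.** By Lemma 6.2, a linear equilibrium has the form just studied. Deviations in which only $\varepsilon_0$ is nonzero are admissible. So (6.10) implies $\Lambda(S_0)=0$ almost surely, for all initial data. As $e_0$ is a nondegenerate Gaussian variable, $\Lambda\equiv0$. Lemmas 6.1 and 6.3 now determine all coefficients.

**Admissibility.** Define the coefficients by (6.2) and (6.4). Lemma 6.1 gives the inequalities stated in the theorem. The equilibrium rates are bounded in $L^2$ because $a,b\in(0,1)$.

A deviation changes agent 1's position by the convolution of $\varepsilon$ with $F+G$. The numerator of $F+G$ is the quadratic
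$$\mathsf n(y)=(1+\tau y)(1-by)+(N-1)(1-\theta y)(1-ay).$$
Its constant term is $N$, its leading coefficient is $N\nu\theta a\in(0,N)$, and $\mathsf n(1)>0$. Since $\tau<2N\nu\theta<(N-1)(1+\theta)$, we also have
$$\mathsf n(-1)\ge(1+b)\big(1-\tau+(N-1)(1+\theta)\big)>0.$$
By the Schur–Cohn criterion, $\mathsf n$ has no zero in the closed unit disc. Thus $1/(F+G)$ has summable coefficients, and every deviation in $\mathcal A$ has $\varepsilon\in\mathcal A$. Each other agent's position changes by $\Delta x-\Delta z/(N-1)$, so her rate stays in $\mathcal A$.

**Optimality.** By Lemma 6.3, the linear term in (6.10) vanishes. By (6.7), for every $i\ge1$ the tail $(\mathbf x^\circ_{i+j})_{j\ge-1}$ solves (6.9) with $\hat\mu=0$ and $e=-\Delta m_i$. Since $\Lambda\equiv0$, this tail is orthogonal to $\mathbf x^\circ$. Therefore $\langle\mathbf x^{(k)},\mathbf x^{(l)}\rangle=0$ whenever $k\in\mathbb Z$, $l\ge0$ and $k\ne l$. With $D=\langle\mathbf x^\circ,\mathbf x^\circ\rangle$, (6.10) becomes
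$$J^1(\varepsilon)=J^1(0)-\frac{hD}2\,\mathbb E\sum_k\delta^k\varepsilon_k^2 .\tag{6.11}$$
It remains to show that $D>0$. The sum $\sum_{k\in\mathbb Z}\mathbf x^{(k)}$ converges boundedly to the constant path $(F(1),G(1))$. Pairing it with $\mathbf x^\circ$ and using orthogonality gives
$$D=\gamma\,(F+G)(1)\,(F+G)(\delta)>0 .$$
So no deviation is profitable. ∎

The formula for $D$ is a zero-frequency version of the return-difference identity of Kalman (1964). The same orthogonality shows that continuing with $\varepsilon=0$ is optimal after any past deviation.

### 6.2 Proof of Theorem 3.2

**(i)** By (2.1), $v=(1-f\theta)p$ and $p\iota=(f-\theta)/\theta$. Hence
$$\frac{(1-f\theta)(f-\theta)}\theta=v\iota\to\frac N\chi ,$$
which implies $\theta\to\theta_*$.

Let $\ell_0(s)=N\lambda s(s+\rho)/\gamma$, and fix a point of $\mathcal Q$. The numbers $(1-a)/h$ and $(1-b)/h$ that it determines converge to the $M,K>0$ for which this point equals $(\log\ell_0(M),\log\ell_0(K))$. In particular, $a/b\to1$. From (6.1),
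$$\ell(1-hs)\to\ell_0(s),\qquad R(1-hs)\to R_0(s),\tag{6.12}$$
together with their derivatives, locally uniformly in $s>0$.

So $T$ converges pointwise to a map $T_0:\mathcal Q\to\mathcal Q$, which is again $\frac9{10}$-Lipschitz. Its fixed points solve the first two equations of (3.3). Conversely, any positive solution of these equations has $\frac12\le\ell_0(M)<1\le\ell_0(K)$. Then $M<K$ and $R_0\le N-1$, so the solution lies in $\mathcal Q$ and is the unique fixed point $\zeta_0$ of $T_0$.

The fixed points $\zeta_h$ of $T$ satisfy $|\zeta_h-\zeta_0|_1\le10\,|T\zeta_0-\zeta_0|_1\to0$. Thus $(M,K)\to(M_*,K_*)$.

Along these fixed points, (6.12) gives $\gamma\Psi(1-hs)\to\psi(s)$, together with derivatives. We have $\psi'<0$, because
$$\Big|\Big(\log\frac{2+R_0}{1+R_0}\Big)'(s)\Big|\le\frac1{\rho+M_*+s}<(\log\ell_0)'(s).$$
Hence (6.4) gives $A\to-1/\psi[\beta,M_*]=A_*>0$.

**(ii)** Equation (2.1) implies $p^2\iota/(1+p\iota)\le v$. So $p\le v+\sqrt{v/\iota}\le v+\eta\sqrt{v/N}\to0$.

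Write $\|\cdot\|$ for the $L^2(\mathbb P)$-norm. Both $\|m_k-\mu_k\|$ and $\|\mu_k-\mu^*_{kh}\|$ are at most $\sqrt p$. Since $\alpha<gA\le NcA$,
$$\|\alpha(s^n_k-m_k)\|^2\le N^2A^2c^2(p+\eta^2)\le N^2A^2p .$$
The differences $z^n_k=\varphi^n_k-\bar\varphi_k$ start at zero and satisfy $z^n_k=bz^n_{k-1}+h\alpha(s^n_k-\bar s_k)$. Therefore $\sup_k\|z^n_k\|\le2NA\sqrt p/K\to0$. In the same way, $\|\bar\varphi_k\|$ and $\|\bar u_k\|$ are bounded uniformly in $k$ and small $h$.

Let $\phi^h_t=x+\int_0^t\bar u_{\lfloor s/h\rfloor}ds$. The preceding bounds and (i) give
$$\dot\phi^h_t=A_*\mu^*_t-M_*\phi^h_t+r^h_t,\qquad\sup_t\|r^h_t\|\to0 .$$
By variation of constants, $\sup_t\|\phi^h_t-\varphi^*_t\|\le\sup_t\|r^h_t\|/M_*$. So all positions and rates converge in $L^2$, uniformly in time. Convergence of the quadratic functional (2.3) follows.

**(iii)** Here $\Theta=0$, so $R_0=0$. Then $2N\lambda M_*(M_*+\rho)=\gamma$ and $\psi(s)=2N\lambda(M_*-s)(M_*+s+\rho)$. Thus (3.3) reduces to (4.1).

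**(iv)** Here $\Theta=N-1$. Let (4.2) be the equilibrium of MMN, with the quadratic function $V$ of Section 4.1. Since $M,K>0$, Itô's formula shows that $V$ is agent 1's payoff under (4.2). Let $(x_t,z_t)$ be the expected path of $(\bar\varphi,\varphi^1-\bar\varphi)$. The maximization in the HJB equation says that
$$\partial_{\varphi^1}V-\lambda\big((N+1)\dot x_0+\dot z_0\big)=0 .\tag{6.13}$$
Raising $\varphi^1_0$ by one unit changes $(x_t,z_t)$ by $(e^{-Mt},(N-1)e^{-Kt})/N$. Put
$$F_0(s)=\frac1{N(\rho+M+s)},\qquad G_0(s)=\frac{N-1}{N(\rho+K+s)},$$
so that $G_0/F_0=R_0$. The left side of (6.13) is linear in the expected paths of $x$, $z$ and the signal. Direct integration gives the following contributions:

- $-(F_0+G_0)(s)\,\psi(s)$ from $x_t=e^{-st}$;
- $F_0(s)\big[N\lambda s(s+\rho)-\gamma(1+R_0(s))\big]$ from $z_t=e^{-st}$;
- $(F_0+G_0)(\beta)$ from the expected signal $e^{-\beta t}$.

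The paths $x_t=e^{-Mt}$ and $z_t=e^{-Kt}$ yield the first two equations of (3.3). The signal $e^{-\beta t}$, with $x_t=A(e^{-\beta t}-e^{-Mt})/(M-\beta)$, yields the third. The uniqueness in (i) completes the proof.

**(v)** The parameter $\Theta$ is strictly decreasing in $\chi$. For $\Theta>0$, the fixed point of $T_0$ is differentiable in $\Theta$ by the implicit function theorem. Let $q_1$ and $q_2$ be the derivatives of $\log\ell_0(M_*)$ and $\log\ell_0(K_*)$ with respect to $\log\Theta$. We have
$$R_0(M)=\Theta\,\frac{\rho+2M}{\rho+M+K},\qquad R_0(K)=\Theta\,\frac{\rho+M+K}{\rho+2K},\qquad\frac{ds}{d\log\ell_0(s)}=\frac{s(s+\rho)}{2s+\rho}.$$
Differentiating the fixed-point equation therefore gives
$$q_1=c_1(1+p_1q_1-p_2q_2),\qquad q_2=c_2(1+p_3q_1-p_4q_2),$$
with $c_1,c_2\in(0,1)$ and all $p_i\in[0,\frac12]$. If $q_1\le0$, the second equation gives $q_2<1$, and then the first gives $q_1>0$. This contradiction shows that $q_1>0$. Moreover, $\ell_0(M_*)>\frac12=\ell_0(M^{\rm CP})$ for $\Theta>0$. So $M_*$ is strictly decreasing in $\chi\in[0,\infty]$.

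The planner's problem is strictly concave. Hence $J_*$ equals its value only if $\varphi^*$ is the planner's position. That would imply
$$(A_*-A^{\rm CP})\mu^*_t=(M_*-M^{\rm CP})\varphi^*_t .$$
For $\chi<\infty$ this is impossible: the right side is a nonzero process of finite variation, while $\mu^*$ has positive quadratic variation. ∎

## Appendix A: Technical Proofs

*Proof of Lemma 6.1.* On $\mathcal Q$ we have $\ell(a)\le1\le\ell(b)$, so $b\le a$. Then $0<R\le N-1$ on $(0,1)$, and $T$ maps $\mathcal Q$ into itself.

Any solution of (6.2) in $(0,1)^2$ has $\frac12<\ell(a)<1<\ell(b)$. Thus $b<a$ and $\ell(b)\le N$, so it lies in $\mathcal Q$. As $r\ell(r)$ is decreasing, it also satisfies $a/b<\ell(b)/\ell(a)<2N$.

To prove the Lipschitz bound, put $Q(y)=y/(1-y)$ and
$$L(r)=-\frac{d\log\ell(r)}{d\log r}=1+Q(r)+Q(\delta r)=\frac{1-\delta r^2}{(1-r)(1-\delta r)}\ge1+2Q(\delta r).$$
Regard $R(a)$ and $R(b)$ as functions of $(a,b)$. Let
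$$t_1=\frac{\delta\tau a}{1+\delta\tau a}<1,\qquad t_2=\frac{\delta\nu\theta a}{1+\delta\nu\theta a}<\frac12 .$$
Then
$$\begin{aligned}\frac{\partial\log R(a)}{\partial\log a}&=-Q(\delta\theta a)-2Q(\delta a^2)-2t_1+Q(\delta ab),&\frac{\partial\log R(a)}{\partial\log b}&=t_1+Q(\delta ab),\\ \frac{\partial\log R(b)}{\partial\log a}&=-Q(\delta ab)-t_2,&\frac{\partial\log R(b)}{\partial\log b}&=2Q(\delta b^2)-Q(\delta\theta b)-Q(\delta ab).\end{aligned}$$
For $b\le a$, the first three derivatives are bounded in absolute value by $2L(a)$, $L(b)$ and $L(a)/2$, respectively. The fourth is at most $Q(\delta b^2)\le L(b)/2$. It is at least
$$-2\big(Q(\delta b)-Q(\delta b^2)\big)=-\frac{2\delta b(1-b)^2}{(1-\delta b^2)^2}L(b)\ge-\frac{2b}{(1+b)^2}L(b)\ge-\frac12L(b).$$
For the outer functions in (6.2), we have
$$\frac{d}{d\log R}\log\frac{1+R}{2+R}=\frac R{(1+R)(2+R)}\le\frac15,\qquad\frac{d\log(1+R)}{d\log R}\le1 .\tag{A.1}$$
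The entries of the Jacobian of $T$ are therefore bounded in absolute value by those of
$$\begin{pmatrix}2/5&1/5\\1/2&1/2\end{pmatrix}.$$
Its column sums are at most $9/10$. Since $\mathcal Q$ is convex, the Lipschitz bound follows, and Banach's theorem gives a unique fixed point.

Finally, for fixed $b<a$,
$$\frac{d\log R(r)}{d\log r}=Q(\delta br)-Q(\delta\theta r)-Q(\delta ar)-\frac{\delta\tau r}{1+\delta\tau r}\in[-L(r),0].$$
By (A.1), the derivative of $\log\big(\ell\,\frac{2+R}{1+R}\big)$ with respect to $\log r$ is at most $-\frac45L(r)<0$. Hence $\Psi'>0$. ∎
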